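\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{defi}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\numberwithin{equation}{section}

\title{\Large\bf Terrell's inequality in the presence of atoms:\\
sharp entropy bounds for pairs\\ and asymptotics for larger samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Papadatos (2022) proved that the minimum and the maximum of two independent
draws from $N$ equally likely numbers, not all equal, have correlation at most
$(1-N^{-2})/(2+N^{-2})$, with equality only for lattices.

We show that, for every non-degenerate discrete distribution with finite
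variance and masses $p_k$, the bound holds with $(\sum\sqrt{p_k})^2$ in place
of $N$. This is the exponential of the R\'enyi entropy of order $1/2$, and no
larger order works for all distributions. Every order $1<\alpha<3$ works above
an explicit threshold, also for non-discrete distributions; for instance, $1/N$
may be replaced by the probability of a tie when the latter is at most $1/6$.
For any two order statistics from a sample of fixed size $n$, we find the
largest correlation over $N$-point distributions up to $o(N^{-2})$. Among
equally weighted populations the lattice is extremal up to $O(N^{-4}\log N)$,
but for $n\geq3$ and large $N$ it is not exactly extremal. This disproves a
conjecture of Papadatos.
\end{abstract}

{\footnotesize\noindent {\it MSC}: Primary 60E15; 62E10; Secondary 62G30.\\
{\it Key words and phrases}: order statistics; correlation; R\'enyi entropy;
discrete rectangular distribution; quantization.}

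\section{Introduction and main results}

Let $X_{1:n}\leq\cdots\leq X_{n:n}$ be the order statistics of $n$ independent
observations from a non-degenerate distribution function $F$ with finite
variance. Write $\rho$ for Pearson's correlation, and put
\[
 \rho_{12}:=\rho(X_{1:2},X_{2:2}),\qquad
 b(\nu):=\frac{1-\nu^{-2}}{2+\nu^{-2}}\quad(1<\nu\leq\infty).
\]
Terrell (1983) proved that $\rho_{12}\leq1/2=b(\infty)$ for continuous $F$.
Sz\'ekely and M\'ori (1985) showed, without assuming continuity, that
\begin{equation}\label{SM}
 \rho(X_{i:n},X_{j:n})\leq r:=\sqrt{\frac{i(n+1-j)}{j(n+1-i)}},
 \qquad 1\leq i<j\leq n,
\end{equation}
with equality exactly when $F$ is uniform on an interval. Atoms therefore
cause a loss of correlation, and our subject is the size of that loss.

A {\it uniform population of size $N$} is the law of a random entry of a list
$x_1\leq\cdots\leq x_N$, $x_1<x_N$, each position having probability $1/N$.
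It is a {\it lattice} if the $x_k$ are equidistant.

\begin{theo}[Papadatos, 2022]\label{theo.P}
For a uniform population of size $N$ one has $\rho_{12}\leq b(N)$, and only
lattices give equality.
\end{theo}

Papadatos' proof expands the population in Hahn polynomials, and so depends on
the weights being equal. He asked for the best bound when arbitrary masses are
prescribed, and made two conjectures for general $(i,j,n)$. The first is that
lattices are extremal among uniform populations of size $N$. The second is
that equal masses are extremal among distributions on $\{1,\ldots,N\}$.

Two other works are close to ours. L\'opez-Bl\'azquez and Salamanca-Mi\~no
(1999) gave a simpler proof of Terrell's theorem, with sharper bounds for
distributions on $N$ points and a characterization of the lattice. (We
describe that paper from memory of its abstract, not having had access to the
text. Accordingly, we claim no priority for the inequality
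$\rho_{12}\leq b(N)$ for $N$-point distributions.) Drach, Berg, Ordentlich and
Shayevitz (2026) bounded the correlation of finitely valued functions of a
general random pair in terms of two singular values and quantization errors.
Applied to order statistics, their bound gives a loss of order $N^{-2}$ in
\eqref{SM}, though not the sharp constant.

Our first result replaces the number of points by a quantity that discounts
small atoms.

\begin{defi}[Effective number of atoms]
Let $p_1,p_2,\ldots$ be the masses of the atoms of $F$. For $\alpha>0$,
$\alpha\neq1$, set
\[
 \nu_\alpha(F):=\Big(\sum_k p_k^\alpha\Big)^{1/(1-\alpha)},
\]
with $\nu_\alpha(F):=\infty$ if $F$ has no atoms, or if $\alpha<1$ and $F$ is
not discrete.
\end{defi}

For discrete $F$, $\log\nu_\alpha$ is the R\'enyi entropy of order $\alpha$.
In general, if $X\sim F$ and $p(x):=\Pr(X=x)$, then $1/\nu_\alpha$ is the power
mean of order $\alpha-1$ of $p(X)$. Hence $\nu_\alpha$ is nonincreasing in
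$\alpha$, and it is strictly decreasing where finite unless $F$ consists of
finitely many equal atoms. For an $N$-point distribution $\nu_\alpha\leq N$,
with strict inequality unless the masses are equal.

\begin{theo}\label{theo.main}
Let $F$ be non-degenerate with finite variance, and let $1<\nu<\infty$.
Suppose that either
\begin{itemize}
\item[(a)] $\nu_{1/2}(F)\leq\nu$, or
\item[(b)] $\nu_\alpha(F)\leq\nu$ for some $\alpha\in(1,3)$ such that
$\nu^2\geq\dfrac{45}{3-\alpha}-9$.
\end{itemize}
Then
\[
 \rho_{12}\leq\frac{1-\nu^{-2}}{2+\nu^{-2}},
\]
with equality if and only if $\nu$ is an integer and $F$ is a lattice of size
$\nu$.

The order $1/2$ in (a) cannot be increased, the constant $45$ in (b) cannot be
decreased, and for $\alpha\geq3$ no lower bound on $\nu$ suffices.
\end{theo}

Part (a) with $\nu=N$ contains Theorem \ref{theo.P}. With $\nu=\nu_{1/2}(F)$ it
improves on $b(N)$ for every $N$-point distribution with unequal masses, and it
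also applies to infinite supports, such as those of the Poisson and geometric
laws. Part (b) does not require $F$ to be discrete. For $\alpha=2$ it gives
\begin{equation}\label{tie}
 \rho_{12}\leq\frac{1-\tau^2}{2+\tau^2}
 \qquad\text{whenever }\ \tau:=\Pr(X_{1:2}=X_{2:2})\leq\frac16 .
\end{equation}
Taking $\alpha$ close to $1$, we also get $\rho_{12}\leq b(\nu)$ for discrete
$F$ with Shannon entropy at most $\log\nu$, provided $\nu^2>27/2$. The best
bound for prescribed masses is found along the way (Theorem
\ref{theo.general}).

For larger samples, fix $1\leq i<j\leq n$. Let $\rho_N$ be the value of
$\rho(X_{i:n},X_{j:n})$ for a lattice of size $N$. Let $R_N''$ be its supremum
over uniform populations of size $N$, and $M_N$ its supremum over all
non-degenerate distributions on at most $N$ points. Denote by $f_k$ and $v_k$
the density and the variance of the ${\rm Beta}(k,n+1-k)$ law, and put
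$w:=f_i/v_i+f_j/v_j$.

\begin{theo}\label{theo.n}
For fixed $1\leq i<j\leq n$, as $N\to\infty$:
\begin{itemize}
\item[(i)] $\displaystyle M_N=r-\frac{r}{24N^2}
 \Big(\int_0^1w^{1/3}\Big)^3+o(N^{-2})$;
\item[(ii)] $\displaystyle \rho_N=r-\frac{r}{24N^2}\int_0^1w+o(N^{-2})$, \ and
 \ $0\leq R_N''-\rho_N=O(N^{-4}\log N)$;
\item[(iii)] if $n\geq3$, then $\rho_N<R_N''<M_N$ for all sufficiently large
 $N$.
\end{itemize}
\end{theo}

Thus the first conjecture of Papadatos fails for every triple $(i,j,n)$ with
$n\geq3$, although only by $O(N^{-4}\log N)$. The second is settled in Remark
\ref{rem.conj}.

\section{Proof of Theorem \ref{theo.main}}

We reduce the problem to one real variable and then compare two functions of
that variable. Let $X\sim F$, and let
\[
 S:=F(X)+F(X-)-1
\]
be the centred mid-rank. Take $X=F^{-1}(U)$ with $U$ uniform on $(0,1)$. The
$k$-th atom corresponds to an interval $I_k\subset(0,1)$ of length $p_k$. When
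$U\in I_k$, $S$ equals the average $S_k$ of $2u-1$ over $I_k$; otherwise
$S=2U-1$ almost surely. Hence $S=\E(2U-1\mid X)$, $|S|<1$ almost surely,
$|S_k|\leq1-p_k$, and we have the classical formulae
\[
 \E S=0,\qquad \E S^2=\frac13\Big(1-\sum_kp_k^3\Big)>0 .
\]
For $|t|<1$ define
\[
 K(t):=\E\frac{S^2}{1+tS},\qquad
 \Psi(t):=\frac{\sqrt{1-t^2}\,K(t)}{1-(1-t^2)K(t)} .
\]
The last denominator is shown to be positive in Lemma \ref{lem.red}. Note that
$\Psi(0)=b(\nu_3(F))$, and that replacing $X$ by $-X$ changes $K(t)$ into
$K(-t)$. Throughout, $d(x):=x-\tanh x$.

\begin{lem}[Hyperbolic representation]\label{lem.hyp}
Let $t=\tanh\theta$ with $\theta>0$. The map
$u\mapsto\log\{(1+t(2u-1))\cosh\theta\}$ takes $(0,1)$ onto $(-\theta,\theta)$.
Let the image of $I_k$ have endpoints $y_k\pm\theta_k$, $\theta_k>0$, and set
$\delta(\theta):=\sum_kd(\theta_k)$. Then
\begin{equation}\label{hyp}
 p_k=\frac{e^{y_k}\sinh\theta_k}{\sinh\theta},\qquad
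 \tanh\theta_k=\frac{tp_k}{1+tS_k},\qquad
 t+t^3K(t)=\theta-\delta(\theta),
\end{equation}
and $\delta$ is nondecreasing.
\end{lem}

\begin{proof}
At the endpoints of $I_k$ we have
$e^{y_k\pm\theta_k}=(1+tS_k\pm tp_k)\cosh\theta$, which gives the first two
identities. The integral of $t/(1+t(2u-1))$ is $\theta$ over $(0,1)$ and
$\theta_k$ over $I_k$, whereas the $k$-th atom contributes $\tanh\theta_k$ to
$\E[t/(1+tS)]$. So this expectation equals $\theta-\delta(\theta)$. It also
equals $t+t^3K(t)$, because $1/(1+tS)=1-tS+t^2S^2/(1+tS)$. Finally,
$\tanh\theta_k=p_k/(t^{-1}+S_k)$ increases with $t$.
\end{proof}

For a non-degenerate $Y=g(X)$ with finite variance, write
$\rho[Y]:=\rho(g(X_{1:2}),g(X_{2:2}))$. The function $g$ need not be monotone.

\begin{lem}[Reduction to one variable]\label{lem.red}
The function $\Psi$ is positive and continuous on $(-1,1)$ and tends to $0$ at
$\pm1$. Moreover:
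\begin{itemize}
\item[(i)] $\rho[S/(1+tS)]\geq\Psi(t)$ for every $t\in(-1,1)$;
\item[(ii)] for every $Y$ there is a $t\in(-1,1)$ with $\rho[Y]\leq\Psi(t)$,
where equality is possible only if $Y$ is an affine function of $S/(1+tS)$.
\end{itemize}
\end{lem}

\begin{proof}
Assume $\E Y=0$, and put $m=\E SY$, $\sigma_l^2=\Var g(X_{l:2})$, $W=1+tS$ and
$K=K(t)$. With respect to $F$, the laws of $X_{1:2}$ and $X_{2:2}$ have the
positive densities $1-S$ and $1+S$. Therefore $\sigma_1,\sigma_2>0$, and
$g(X_{1:2})$, $g(X_{2:2})$ have means $-m$, $m$. Their product is the product
of two independent copies of $Y$, so their covariance is $m^2$ (cf.\
Balakrishnan and Balasubramanian, 1993). Thus
$\rho[Y]=m^2/(\sigma_1\sigma_2)$, and
\begin{equation}\label{amgm}
 \E WY^2-m^2=\frac{1-t}2\,\sigma_1^2+\frac{1+t}2\,\sigma_2^2
 \geq\sqrt{1-t^2}\,\sigma_1\sigma_2,
\end{equation}
with equality for $t=(\sigma_1^2-\sigma_2^2)/(\sigma_1^2+\sigma_2^2)$.

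Let $Y_t:=S/W+tK$. Then $\E Y_t=0$, $\E SY_t=K$ and $WY_t=(1+t^2K)S+tK$.
Hence $\E WY_tY=(1+t^2K)m$ and $\E WY_t^2=(1+t^2K)K$. The Cauchy--Schwarz
inequality with weight $W$ now gives
\begin{equation}\label{cs}
 \E WY^2-m^2\geq m^2\,\frac{1-(1-t^2)K}{K},
\end{equation}
with equality exactly when $Y$ is a multiple of $Y_t$.

For $Y=Y_t$, \eqref{amgm} and the equality in \eqref{cs} show that
$1-(1-t^2)K>0$ and prove (i). For general $Y$, choose $t$ to give equality in
\eqref{amgm}; then \eqref{cs} proves (ii). Continuity of $\Psi$ is clear. By
\eqref{hyp} and reflection, $|t|^3K(t)\leq\operatorname{artanh}|t|$, so
$\Psi(t)\to0$ as $t\to\pm1$.
\end{proof}

The main task is now to show that $\Psi(t)<b(\nu)$ for $0<t<1$. Write
$b=b(\nu)\in(0,1/2)$, so that $\nu^2=(1+b)/(1-2b)$, and let $t=\tanh\theta$,
$c=\cosh\theta$. The inequality $\Psi(t)<b$ is equivalent to
$K(t)<bc^2/(b+c)$, and hence, by \eqref{hyp}, to
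\begin{equation}\label{goal}
 \delta(\theta)>\Gamma_b(\theta):=\theta-\frac{1+bc}{b+c}\,\sinh\theta .
\end{equation}
We have $\Gamma_b(0)=0$ and $\Gamma_b'(\theta)=(c^2-1)(1-2b^2-bc)/(b+c)^2$.
Equivalently,
\begin{equation}\label{der}
 \nu^2\,\Gamma_b'(\theta)
 =\sinh^2\theta\,\Big(\frac{1+b}{b+c}\Big)^2\{1-\Lambda(c-1)\},
\end{equation}
where
\[
 \Lambda:=\frac{b}{(1+b)(1-2b)}=\frac{2\nu^2-1-\nu^{-2}}{9}.
\]

\begin{lem}\label{lem.b}
Under assumption (b), $\Psi(t)<b(\nu)$ for $0<t<1$.
\end{lem}

\begin{proof}
Put $\beta=3(\alpha-1)/(3-\alpha)$. The assumption on $\nu$ reads
$2\nu^2\geq15\beta+27$, so $\Lambda>(5\beta+8)/3$. With $W_k=1+tS_k$,
H\"older's inequality gives
\[
 \nu^{1-\alpha}\leq\sum_kp_k^\alpha\leq
 \Big(\sum_k\frac{p_k^3}{W_k^3}\Big)^{(\alpha-1)/2}
 \Big(\sum_kp_kW_k^\beta\Big)^{(3-\alpha)/2},
\]
and Jensen's inequality gives
\[
 \sum_kp_kW_k^\beta\leq\E e^{\beta tS}\leq\E e^{\beta t(2U-1)}
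 =\frac{\sinh\beta t}{\beta t}\leq e^{\beta^2t^2/6}.
\]
Thus $\sum p_k^3/W_k^3\geq\nu^{-2}e^{-\beta t^2/2}$. Since
$d(x)\geq\frac13\tanh^3x$, it follows from \eqref{hyp} that
\[
 \nu^2\delta(\theta)\geq L(\theta):=\tfrac13t^3e^{-\beta t^2/2}.
\]

Set $x=c-1$. We have $1-(1+\beta/2)t^2\leq(1-t^2)e^{-\beta t^2/2}\leq1$ and
$t^2\leq2x$, so
\[
 L'(\theta)=t^2(1-t^2)e^{-\beta t^2/2}\Big(1-\frac{\beta t^2}3\Big)
 \geq t^2\Big\{1-\Big(2+\frac{5\beta}3\Big)x\Big\}.
\]
Also, $c(1+b)/(b+c)=1+bx/(b+c)\leq1+x/3$. For $0<x\leq1/\Lambda$, \eqref{der}
therefore yields
\[
 \nu^2\Gamma_b'(\theta)\leq t^2\Big(1+\frac x3\Big)^2(1-\Lambda x)
 \leq t^2\Big\{1-\Big(\Lambda-\frac23\Big)x\Big\}<L'(\theta).
\]
Integration proves \eqref{goal} in this range. For $x\geq1/\Lambda$ the
function $\Gamma_b$ decreases and $\delta$ does not, so \eqref{goal} persists.
\end{proof}

\begin{lem}\label{lem.a1}
Under assumption (a) with $\nu^2\geq5/2$, $\Psi(t)<b(\nu)$ for $0<t<1$.
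\end{lem}

\begin{proof}
We shall prove that
\begin{align}
 \nu^2\Gamma_b(\theta)&<\min\{d(\theta),\,0.62\} &&(\theta>0),\label{up}\\
 \nu^2\delta(\theta)&\geq d(\theta) &&(0<\theta\leq\log5).\label{low}
\end{align}
These imply \eqref{goal}, because $\delta$ is nondecreasing and
$d(\log5)=\log5-12/13>0.68$.

{\it Proof of \eqref{up}.} Here $1/4\leq b<1/2$. Fix $\theta$, and regard the
right side of \eqref{der} as a function $h(b)$. On $[1/4,1/2)$,
\[
 \frac{d\Lambda}{db}=\frac{1+2b^2}{(1+b)^2(1-2b)^2}\geq\frac4{(1+b)^2}.
\]
So if $h(b)>0$, then $h$ is positive on $[1/4,b]$, and there
\[
 (\log h)'=\frac{2(c-1)}{(1+b)(b+c)}
 -\frac{c-1}{1-\Lambda(c-1)}\,\frac{d\Lambda}{db}<0 .
\]
Consequently
\[
 \nu^2\Gamma_b'(\theta)\leq\frac52\big(\Gamma_{1/4}'(\theta)\big)_+
 =\frac{5(7-2c)_+}{(1+4c)^2}\,\sinh^2\theta<\tanh^2\theta=d'(\theta),
\]
where the strict inequality follows from
$(1+4c)^2-5c^2(7-2c)=(c-1)^2(10c+1)$. The integral of
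$\frac52(\Gamma_{1/4}')_+$ over $(0,\infty)$ is
$\frac52(\operatorname{arcosh}\frac72-\frac34\sqrt5)=0.6194\ldots$, and
\eqref{up} follows.

{\it Proof of \eqref{low}.} The function $3d(x)-\sinh x\tanh^2x$ has derivative
\[
 \tanh^2x\,(\cosh x-1)(2-\cosh x)/\cosh x,
\]
so it first increases and then decreases. It vanishes at $0$, and at $\log5$
it equals $3\log5-\frac{36}{13}-\frac{1728}{845}=0.014\ldots$ Hence it is
positive on $(0,\log5]$. On that interval the function
$\chi(x):=d(x)\sinh^2x/\sinh^5(2x/5)$ is decreasing, since
\[
 (\log\chi)'=\frac{\tanh^2x}{d(x)}-\frac{2\sinh(3x/5)}{\sinh x\,\sinh(2x/5)}
 \leq\frac{\tanh^2x}{d(x)}-\frac3{\sinh x}<0 .
\]
For $\theta\leq\log5$ we thus have $\chi(\theta_k)\geq\chi(\theta)$. By
\eqref{hyp}, this says that
\[
 \{d(\theta_k)p_k^2\}^{1/5}\geq
 d(\theta)^{1/5}\,\frac{e^{2y_k/5}\sinh(2\theta_k/5)}{\sinh(2\theta/5)}
 =d(\theta)^{1/5}\,
 \frac{\int_{y_k-\theta_k}^{y_k+\theta_k}e^{2y/5}\,dy}
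      {\int_{-\theta}^{\theta}e^{2y/5}\,dy}.
\]
Under (a), $F$ is discrete, so the last ratios sum to one. Summing and applying
H\"older's inequality, we obtain
\[
 d(\theta)^{1/5}\leq\sum_kd(\theta_k)^{1/5}\big(\sqrt{p_k}\big)^{4/5}
 \leq\delta(\theta)^{1/5}\nu^{2/5}.\qedhere
\]
\end{proof}

\begin{lem}[One dominant atom]\label{lem.a2}
Under assumption (a) with $\nu^2<5/2$, $\Psi(t)<b(\nu)$ for $|t|<1$.
\end{lem}

\begin{proof}
Since $1+tS\geq\sqrt{1-t^2}\sqrt{1-S^2}$ and $|S_k|\leq1-p_k$,
\[
 \sqrt{1-t^2}\,K(t)\leq\E\frac{S^2}{\sqrt{1-S^2}}\leq
 J:=\sum_k\sqrt{p_k}\,\frac{(1-p_k)^2}{\sqrt{2-p_k}} .
\]
It suffices to show that $J<(1-\nu^{-2})/3$, for then
$\Psi(t)\leq J/(1-J)<b(\nu)$.

Let $z=\sum\sqrt{p_k}$, so that $1<z\leq\sqrt\nu<z_0:=(5/2)^{1/4}<1.258$.
Label the atoms so that $p_1=1-q$ is the largest mass. From
$1\leq z\sqrt{p_1}$ we get $q<1/2$, and then $1+2\sqrt{q(1-q)}\leq z^2<1.6$
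gives $q<0.1$. The first term of $J$ is at most $q^2$. For $0\leq p\leq0.1$,
\[
 \frac{(1-p)^2}{\sqrt{2-p}}\leq\frac{(1-p)^{3/2}}{\sqrt2}
 \leq\frac1{\sqrt2}-p\leq\frac1{\sqrt2}+\frac1{16}-\frac{\sqrt p}2
 \leq0.77-\frac{\sqrt p}2 ;
\]
by convexity, the second inequality need only be checked at $p=0$ and $p=0.1$.
Hence
\begin{align*}
 J&\leq q^2+0.77(z-\sqrt{p_1})-\frac q2\\
 &=0.77(z-1)+q\Big(q+\frac{0.77}{1+\sqrt{p_1}}-\frac12\Big)\leq0.77(z-1).
\end{align*}
The concave function $(1-z^{-4})/3$ equals $0$ at $1$ and $1/5$ at $z_0$.
Therefore
\[
 \frac{1-\nu^{-2}}3\geq\frac{1-z^{-4}}3\geq\frac{z-1}{5(z_0-1)}>0.77(z-1).
 \qedhere
\]
\end{proof}

\begin{theo}\label{theo.general}
Let $F$ be non-degenerate, and let $g$ range over the functions with
$0<\Var g(X)<\infty$.
\begin{itemize}
\item[(i)] We have
\[
 \max_g\rho(g(X_{1:2}),g(X_{2:2}))=\max_{|t|<1}\Psi(t).
\]
The maximum is attained exactly when $g(X)$ is an affine function of
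$S/(1+tS)$ for some $t$ that maximizes $\Psi$.
\item[(ii)] Under (a) or (b), $\rho(g(X_{1:2}),g(X_{2:2}))\leq b(\nu)$.
Equality holds if and only if $F$ consists of $\nu$ equal atoms and $g(X)$ is
an affine function of $S$.
\end{itemize}
\end{theo}

\begin{proof}
Part (i) follows from Lemma \ref{lem.red}. Lemmas \ref{lem.b}--\ref{lem.a2},
applied to $X$ and to $-X$, show that $\Psi(t)<b(\nu)$ for $t\neq0$. With
$\alpha=1/2$ in case (a), we also have
$\Psi(0)=b(\nu_3)\leq b(\nu_\alpha)\leq b(\nu)$. Equality holds throughout
exactly when $F$ consists of $\nu$ equal atoms. Now (ii) follows from (i).
\end{proof}

For equal atoms the values of $S$ are equidistant. Hence the choice $g(x)=x$
proves the inequality of Theorem \ref{theo.main} and its equality case. The
optimality assertions rest on the following examples.

\begin{lem}[Optimality]\label{lem.opt}
(i) For each order $\alpha>1/2$, some two-point distribution has
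$\rho_{12}>b(\nu_\alpha)$.

(ii) Let $\alpha>1$, and let $N\geq2$ be an integer with
$(3-\alpha)(2N^2+37)<90$. Then there are $N$-point distributions with
$\nu_\alpha$ arbitrarily close to $N$ and $\rho_{12}>b(\nu_\alpha)$.
\end{lem}

\begin{proof}
(i) By monotonicity we may take $\alpha<1$. For masses $p$ and $q=1-p$ one
finds $\rho_{12}=\sqrt{pq/(2+pq)}\sim\sqrt{p/2}$ as $p\to0$, whereas
$b(\nu_\alpha)=O(p^\alpha)$.

(ii) Put $s_k=(2k-1-N)/N$ and $m=N^{-1}\sum s_k^2=(1-N^{-2})/3$. Give the
$k$-th smallest point the mass $p_k=(1+\varepsilon s_k)/N$. Then
\[
 \nu_\alpha^{-2}=N^{-2}(1+\alpha m\varepsilon^2)+O(|\varepsilon|^3),\qquad
 S_k=s_k-\frac\varepsilon2(3m-s_k^2).
\]
Integrating $(2u-1)^3$ over the intervals $I_k$ gives
\[
 \E S^3=-\sum_kp_k^3S_k=-2m\varepsilon N^{-2}+O(\varepsilon^2).
\]
At $\varepsilon=0$ we have $\E S^2=m$ and
$\E S^4=\frac35m^2(3N^2-7)/(N^2-1)$. Insert
$K(t)=\E S^2-t\,\E S^3+t^2\E S^4+O(|t|^3)$ into
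$1/\Psi=(1-t^2)^{-1/2}/K-(1-t^2)^{1/2}$. Up to terms of third order in
$(\varepsilon,t)$, the result is
\[
 (N^2-1)\Big(\frac1{\Psi(t)}-\frac1{b(\nu_\alpha)}\Big)
 =(3-\alpha)\varepsilon^2-6\varepsilon t+\frac{2N^2+37}{10}\,t^2 .
\]
By hypothesis this quadratic form takes negative values. So
$\Psi(t)>b(\nu_\alpha)$ for some arbitrarily small $(\varepsilon,t)$. Place the
masses at the increasing points $S_k/(1+tS_k)$ and apply Lemma
\ref{lem.red}(i).
\end{proof}

If $\alpha\geq3$, Lemma \ref{lem.opt}(ii) applies to every $N$. If $C<45$ and
$\alpha<3$ is close to $3$, it applies to some $N$ with $N^2>C/(3-\alpha)$.
This completes the proof of Theorem \ref{theo.main}.

\section{Proof of Theorem \ref{theo.n}}

In this section $U$ and $V$ are the $i$-th and $j$-th order statistics of $n$
independent uniform variables on $(0,1)$, so that $(X_{i:n},X_{j:n})$ has the
law of $(F^{-1}(U),F^{-1}(V))$. Constants may depend on $i,j,n$. Let
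$\{\phi_k\}$ and $\{\psi_k\}$ be the orthonormal polynomials of $f_i$ and
$f_j$, with positive leading coefficients. We use the following known
expansion; see Papadatos and Xifara (2013), Sections 2 and 3. If
$g\in L^2(f_i)$ and $h\in L^2(f_j)$ have Fourier coefficients $a_k$ and $a_k'$,
then
\begin{equation}\label{svd}
 \Cov(g(U),h(V))=\sum_{k\geq1}r_ka_ka_k',\qquad
 r_k=\sqrt{\frac{[i]_k[n+1-j]_k}{[j]_k[n+1-i]_k}},
\end{equation}
where $[x]_k=x(x+1)\cdots(x+k-1)$. The $r_k$ decrease strictly to $0$, and
$r_1=r$. Also,
\[
 \E(U\mid V)=\frac ij\,V,\qquad \E(V\mid U)=1-\kappa+\kappa U,\quad
 \kappa:=\frac{n+1-j}{n+1-i}.
\]

Consider a partition of $(0,1)$ into finitely many intervals, called cells. Let
$D_i:=\E\Var(U\mid\text{cell of }U)/v_i$, define $D_j$ likewise from $V$, and
put $D:=D_i+D_j$. As in Drach {\it et al.}\ (2026), we compare the loss of
correlation with this quantization error. To obtain the sharp constant we show
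that the error is almost orthogonal to each fixed polynomial.

\begin{lem}\label{lem.loss}
As $D\to0$, uniformly over partitions and over non-constant $g,h$ that are
constant on each cell,
\[
 r-\rho(g(U),h(V))\geq\Big(\frac r2-o(1)\Big)D .
\]
\end{lem}

\begin{proof}
Standardize $g(U)$ and $h(V)$. Put $\Delta=\sum_{k\geq2}(r-r_k)a_k^2$, and
define $\Delta'$ in the same way from the $a_k'$. By \eqref{svd},
$r-\rho\geq(\Delta+\Delta')/2$.

Let $P$ be the orthogonal projection of $L^2(f_i)$ onto the functions that are
constant on cells. Let $e=\phi_1-P\phi_1$ have coefficients $e_k$, so that
$e_1=\|e\|^2=D_i>0$. Each $\phi_k$ is a Lipschitz function of $\phi_1$, with
constant $L_k$, say. Comparing variances within cells gives
$\|\phi_k-P\phi_k\|\leq L_k\|e\|$, and hence
\[
 |e_k|=|\langle e,\phi_k-P\phi_k\rangle|\leq L_kD_i .
\]
Since $\langle g,e\rangle=0$, for each $l\geq2$ we get
\[
 a_1^2D_i^2=\Big(\sum_{k\geq2}a_ke_k\Big)^2
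 \leq\Delta\sum_{k\geq2}\frac{e_k^2}{r-r_k}
 \leq\Delta\Big(\frac{D_i}{r-r_l}+C_lD_i^2\Big).
\]
As $a_1^2\geq1-\Delta/(r-r_2)$, it follows that
$D_i\leq\Delta\{(r-r_l)^{-1}+C_l'D_i\}$. Here $l$ is arbitrary and $r_l\to0$,
so $\Delta\geq(r-o(1))D_i$. The same argument applies to $\Delta'$.
\end{proof}

\begin{lem}[Midpoint populations]\label{lem.mid}
Let $\lambda$ be a positive continuous probability density on $[0,1]$. Divide
$(0,1)$ into $N$ cells of equal $\lambda$-mass, and let $g_N$ send each cell to
its midpoint. Then the means, variances and covariance of $(g_N(U),g_N(V))$
differ from those of $(U,V)$ by $O(N^{-2})$, and
\[
 \rho(g_N(U),g_N(V))=r-\frac r{24N^2}\int_0^1\frac w{\lambda^2}+o(N^{-2}).
\]
\end{lem}

\begin{proof}
Put $e(u)=g_N(u)-u$. The cells have length $O(1/N)$, and $e$ integrates to zero
over each of them. So $\int eQ=O(N^{-2})$ for every polynomial $Q$. Moreover,
$N^2\int e^2f\to\int f/(12\lambda^2)$ for every continuous $f$. Thus, in both
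polynomial systems, $e$ has norm $O(1/N)$ while each fixed coefficient is
$O(N^{-2})$. Since $r_k\to0$, \eqref{svd} gives $\Cov(e(U),e(V))=o(N^{-2})$.

Let $x=\Cov(U,e(U))/v_i$ and $y=\Cov(V,e(V))/v_j$; both are $O(N^{-2})$. Then
\begin{align*}
 \Cov(g_N(U),g_N(V))&=r\sqrt{v_iv_j}\,(1+x+y)+o(N^{-2}),\\
 \Var g_N(U)&=v_i(1+2x)+\textstyle\int e^2f_i+O(N^{-4}),
\end{align*}
and similarly for $V$. In the correlation the terms $x$ and $y$ cancel, leaving
$r(1-\frac12\int e^2w)+o(N^{-2})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo.n}(i)]
What remains is the cube-root argument of scalar quantization; cf.\ Bennett
(1948) and Panter and Dite (1951). Take $\lambda$ proportional to
$(w+\eta)^{1/3}$ in Lemma \ref{lem.mid}. Then
$\int w/\lambda^2\leq(\int(w+\eta)^{1/3})^3$, and letting $\eta\downarrow0$
gives the lower estimate for $M_N$.

Conversely, if $F$ has at most $N$ support points, then $F^{-1}$ is constant on
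each of at most $N$ cells. Refine this partition into at most
$N'=N+\lceil\sqrt N\rceil$ cells of lengths $\ell_k\leq N^{-1/2}$; then
$D=O(1/N)$. Let $w_k$ be the sum of the infima of $f_i/v_i$ and $f_j/v_j$ on
the $k$-th cell. By H\"older's inequality and uniform continuity,
\[
 D\geq\frac1{12}\sum_kw_k\ell_k^3
 \geq\frac{\big(\sum_kw_k^{1/3}\ell_k\big)^3}{12N'^2}
 =\frac{\big(\int w^{1/3}\big)^3+o(1)}{12N^2},
\]
uniformly in $F$. Lemma \ref{lem.loss} now gives the upper estimate.
\end{proof}

From here on $\lambda\equiv1$, $e(u)=g_N(u)-u$, $\hat U=g_N(U)$ and
$\hat V=g_N(V)$, so that $\rho_N=\rho(\hat U,\hat V)$. The primitive
$\int_0^ue$ vanishes at the endpoints of the cells and is bounded by
$1/(8N^2)$. Given $V=v$, the ratio $U/v$ has the ${\rm Beta}(i,j-i)$ density,
which is a polynomial. Integration by parts, followed by the reflection
$u\mapsto1-u$, therefore gives
\begin{equation}\label{saw}
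 |\E(e(U)\mid V=v)|\leq\frac C{N^2v},\qquad
 |\E(e(V)\mid U=u)|\leq\frac C{N^2(1-u)} .
\end{equation}

\begin{lem}[Almost linear regression]\label{lem.reg}
Let $\xi,\zeta$ be the standardized versions of $\hat U,\hat V$. Let
$\varepsilon_N$ be the larger of the $L^2$ norms of
$\E(\xi\mid\zeta)-\rho_N\zeta$ and $\E(\zeta\mid\xi)-\rho_N\xi$. Then
$\varepsilon_N^2=O(N^{-4}\log N)$.
\end{lem}

\begin{proof}
The best affine approximation to $\E(\xi\mid\zeta)$ is $\rho_N\zeta$. By this
and reflection, it suffices to bound the second moment of
\[
 Z:=\E(\hat U\mid\hat V)-\tfrac ij\hat V
 =\E(e(U)\mid\hat V)-\tfrac ij\,\E(e(V)\mid\hat V).
\]
On the $k$-th cell we have
\[
 |Z|\leq\frac CN\Big(\frac1k+\frac{n-j}{N+1-k}\Big).
\]
For $k=1$, and for $k=N$ when $j<n$, this follows from $|e|\leq1/(2N)$. In the
other cases, use \eqref{saw} for the first term of $Z$. For the second,
integrate by parts over the cell and use
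$|f_j'(v)|/f_j(v)\leq(j-1)/v+(n-j)/(1-v)$.

Since $j\geq2$, $V$ falls in the $k$-th cell with probability at most $Ck/N^2$.
If $j<n$, this probability is also at most $C(N+1-k)/N^2$. Hence
$\E Z^2\leq C'N^{-4}\sum_{k\leq N}1/k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo.n}(ii)]
The expansion of $\rho_N$ is Lemma \ref{lem.mid} with $\lambda\equiv1$. For the
rest we use the standard residual estimate for an isolated singular value.
Write two standardized functions of $\hat U$ and of $\hat V$ as $a\xi+G$ and
$a'\zeta+H$, where $G\perp1,\xi$ and $H\perp1,\zeta$. Put $x=\|G\|$ and
$y=\|H\|$, so that $aa'\leq1-(x^2+y^2)/2$. Since $\|\xi-\phi_1(U)\|\to0$, the
first Fourier coefficient of $G$ is $o(1)x$, uniformly in $G$. So \eqref{svd}
gives $\E GH\leq(r_2+o(1))xy$. For large $N$, the correlation of the two
functions is therefore at most
\[
 \rho_N-\frac{\rho_N-r_2-o(1)}2\,(x^2+y^2)+\varepsilon_N(x+y)
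 \leq\rho_N+\frac{\varepsilon_N^2}{\rho_N-r_2-o(1)} .
\]
As $\rho_N\to r>r_2$, Lemma \ref{lem.reg} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo.n}(iii)]
If $w$ is constant, then it is positive at $0$ and at $1$, which forces $i=1$
and $j=n$. In that case $w$ is proportional to $u^{n-1}+(1-u)^{n-1}$, which is
not constant for $n\geq3$. Thus $(\int w^{1/3})^3<\int w$, and (i) and (ii)
give $R_N''<M_N$ for large $N$.

Now suppose that $\rho_N=R_N''$. For any function $h$ on the $N$ midpoints,
$x+sh(x)$ is increasing in $x$ when $|s|$ is small. So the derivative of the
resulting correlation vanishes at $s=0$, which means that
\begin{equation}\label{stat}
 \E\big[h(\hat U)\{\hat V-A(\hat U)\}\big]
 +\E\big[h(\hat V)\{\hat U-B(\hat V)\}\big]=0 .
\end{equation}
Here $A$ and $B$ are the least squares lines of $\hat V$ on $\hat U$ and of
$\hat U$ on $\hat V$. By Lemma \ref{lem.mid}, they are within $O(N^{-2})$ of
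$1-\kappa+\kappa u$ and of $iv/j$, respectively.

{\it Case 1: $i\geq2$.} Let $h$ be the indicator of the first midpoint. By
\eqref{saw},
\begin{align*}
 \E\big(\hat V-A(\hat U)\mid U\leq1/N\big)
 &=\kappa\Big(\E(U\mid U\leq1/N)-\frac1{2N}\Big)+O(N^{-2})\\
 &=\frac\kappa N\Big(\frac i{i+1}-\frac12\Big)+O(N^{-2}).
\end{align*}
So the first term of \eqref{stat} has exact order $N^{-i-1}$. The second is
$O(N^{-j-1})$, since $\Pr(V\leq1/N)=O(N^{-j})$ and $\hat U-B(\hat V)=O(1/N)$ on
that event. This contradicts \eqref{stat} for large $N$. The case $j\leq n-1$
follows by reflection.

{\it Case 2: $i=1$, $j=n$.} Now $(\hat U,\hat V)$ and $(1-\hat V,1-\hat U)$
have the same law. Hence $B(x)=\gamma+\rho_Nx$, where
$\gamma=(1+\rho_N)\E\hat U-\rho_N$. For a midpoint $x$ put $x_\pm=x\pm1/(2N)$.
Direct summation gives
\[
 \Pr(\hat V=x)=x_+^n-x_-^n,\qquad
 \E\big[\hat U\,1_{\{\hat V=x\}}\big]=\frac{x_+^n+x_-^n}{2N}.
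\]
With $h$ the indicator of $x$, \eqref{stat} becomes $Q(x)=Q(1-x)$, where
\[
 Q(x):=\frac{x_+^n+x_-^n}2-N(\gamma+\rho_Nx)(x_+^n-x_-^n)
 =(1-n\rho_N)x^n-n\gamma x^{n-1}+\cdots .
\]
For $N>n$ this must be an identity of polynomials. Since $\rho_N<r=1/n$ by
\eqref{SM}, $Q$ has degree $n$. It follows that $n$ is even and that the roots
of $Q$ have mean $1/2$; that is, $\gamma/(1-n\rho_N)=1/2$.

On the other hand, $\E\hat U$ is the trapezoidal sum for $\int_0^1(1-u)^ndu$.
Together with (ii), this gives
\[
 \E\hat U=\frac1{n+1}+\frac{n+o(1)}{12N^2},\qquad
 1-n\rho_N\sim\frac{(n+1)^2(n+2)}{12nN^2}.
\]
Therefore
\[
 \frac\gamma{1-n\rho_N}\longrightarrow
 \frac1{n+1}+\frac n{(n+1)(n+2)}=\frac2{n+2}<\frac12 ,
\]
a contradiction for large $N$.
\end{proof}

\section{Concluding Remarks}

\begin{rem}[Prescribed masses]
The maximizers $S/(1+tS)$ in Theorem \ref{theo.general}(i) are increasing in
$S$. So, for given masses $(p_1,\ldots,p_N)$ listed from left to right, the
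largest value of $\rho_{12}$ is $\max\Psi$, and it is attained by a M\"obius
image of the mid-ranks. This answers Papadatos' question on prescribed masses
when $n=2$. For his example $(1/16,3/8,9/16)$, where the maximum is
$0.362\ldots$, Theorem \ref{theo.P} gives the bound $0.497\ldots$, counting
support points gives $b(3)=0.421\ldots$, and Theorem \ref{theo.main}(a) gives
$0.396\ldots$

Symmetric masses need not have a symmetric optimal support. For $(a,1-2a,a)$
with $0<a<1/2$,
\[
 \frac1{\Psi(t)}=\frac{2-a}{2(1-a)^2\sqrt{1-t^2}}+\frac{1-2a}{2a}\sqrt{1-t^2},
\]
so equidistant points are optimal if and only if $a\geq1-2^{-1/3}$.
\end{rem}

\begin{rem}[The two conjectures]\label{rem.conj}
For odd $n$ and $(i,j)=(1,n)$, the proof of Theorem \ref{theo.n}(iii) gives
$\rho_N<R_N''$ for every $N>n$. In particular, the first conjecture already
fails for $n=3$, $N=4$.

The second conjecture holds for $n=2$ by Theorem \ref{theo.main}(a), and it
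fails for each $n\geq3$. Indeed, take $N=2$, $p_1=u$ and $(i,j)=(1,2)$. With
$F_k(u)=\int_0^uf_k$, the squared correlation is
$F_2(1-F_1)/\{F_1(1-F_2)\}$. Its logarithmic derivative at $u=1/2$ is
\[
 n2^{n+1}\Big\{\frac{n-1}{(n+1)(2^n-n-1)}-\frac1{2^n-1}\Big\}.
\]
This vanishes only if $2^n=1+n+\binom n2$, which is false for $n\geq3$.
\end{rem}

\begin{rem}[Maximal correlation]
The upper estimates of Section 3 allow different functions of the two order
statistics. Hence Theorem \ref{theo.n}(i) and (ii) remain true if $M_N$ and
$R_N''$ are defined through maximal correlation.
\end{rem}

Two questions are left open. By Lemma \ref{lem.opt}(ii) with $\alpha=2$ and
$N=5$, the inequality in \eqref{tie} fails for some tie probabilities
arbitrarily close to $1/5$. The best threshold therefore lies between $1/6$ and
$1/5$, and we have not determined it. Nor do we know the exact order of
$R_N''-\rho_N$ for $n\geq3$.

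\begin{thebibliography}{9}
\small
\bibitem{BB} Balakrishnan, N.; Balasubramanian, K. (1993). Equivalence of
Hartley--David--Gumbel and Papathanasiou bounds and some further remarks.
{\it Statist. Probab. Lett.}, {\bf 16}, 39--41.

\bibitem{Be} Bennett, W.R. (1948). Spectra of quantized signals.
{\it Bell System Tech. J.}, {\bf 27}, 446--472.

\bibitem{DBOS} Drach, D.; Berg, T.; Ordentlich, O.; Shayevitz, O. (2026).
Maximal correlation under cardinality constraints. arXiv:2608.16397.

\bibitem{LS} L\'opez-Bl\'azquez, F.; Salamanca-Mi\~no, B. (1999). On Terrel's
characterization of uniform distribution. {\it Statist. Papers}, {\bf 40},
335--342.

\bibitem{PD} Panter, P.F.; Dite, W. (1951). Quantization distortion in
pulse-count modulation with nonuniform spacing of levels. {\it Proc. IRE},
{\bf 39}, 44--48.

\bibitem{P} Papadatos, N. (2022). A discrete analogue of Terrell's
characterization of rectangular distributions. arXiv:2205.14360.

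\bibitem{PX} Papadatos, N.; Xifara, T. (2013). A simple method for obtaining
the maximal correlation coefficient and related characterizations.
{\it J. Multivariate Anal.}, {\bf 118}, 102--114; arXiv:1204.1632.

\bibitem{SzM} Sz\'ekely, G.J.; M\'ori, T.F. (1985). An extremal property of
rectangular distributions. {\it Statist. Probab. Lett.}, {\bf 3}, 107--109.

\bibitem{T} Terrell, G.R. (1983). A characterization of rectangular
distributions. {\it Ann. Probab.}, {\bf 11}, 823--826.
\end{thebibliography}

\end{document}
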